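# Generic quadratic convergence of trust-region methods on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Riemannian trust-region method with truncated conjugate gradients and stopping exponent $0<\theta<1$ is known to converge with order $1+\theta$ to minima that satisfy the Polyak–Łojasiewicz inequality. For finite-dimensional manifolds and exact, locally Lipschitz Hessians, it is shown that the order is generically two, however small $\theta$ is. From almost every starting point, convergence to such minima is Q-quadratic in three situations: at nondegenerate minima of almost every $C^3$ cost; on a given manifold of minima, for almost every $C^3$ perturbation that vanishes to third order along it; and for every cost, with almost every $C^2$ retraction. For functions and retractions, "almost every" is meant in the sense of prevalence. Without genericity, the R-order is shown to exceed $1+\theta$ when $\theta<1/2$, whereas $1+\theta$ can be attained when $\theta\ge1/2$.

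**Key words.** Optimization on manifolds, trust-region, truncated conjugate-gradient, local convergence, non-isolated minima, Polyak–Łojasiewicz inequality, prevalence.

## 1 Introduction

Eigenvalue problems, low-rank approximation and many other matrix computations amount to minimizing a function on a Riemannian manifold. A standard tool for this task is the trust-region method of Absil, Baker and Gallivan [ABG04, ABG07]. Its steps come from the truncated conjugate-gradient (CG) method of Steihaug [Ste83] and Toint [Toi81]. The initial residual $r_0$ is the gradient, and the inner iteration ends once

$$\|r_j\|\le\|r_0\|\min(\|r_0\|^\theta,\kappa).\tag{1}$$

The local convergence theorem [ABG04, Theorem 4.5] gives the order $\min\{1+\theta,2\}$ at a nondegenerate minimum, in agreement with the theory of inexact Newton methods [DES82]. Symmetries and overparameterization, however, produce minima that are not isolated. For these, Rebjock and Boumal [RB23b, Theorem 1.2] proved capture and the order $1+\theta$ under the Polyak–Łojasiewicz (PŁ) inequality. Their theorem requires $\theta<1$, and they point out that it stops short of quadratic convergence. Quadratic rates are known for other schemes: for cubic regularization under PŁ [YZS19, RB23a], and at nondegenerate minima for a randomized trust-region method whose residual threshold is quadratic in the gradient [DJSB26]. We are not aware of a published analysis of the original method that gives more than $1+\theta$ when $\theta<1$.

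This paper provides one, in finite dimension and for exact, locally Lipschitz Hessians. The main result, Theorem 4.1, states that for every $\theta\in(0,1)$ the unmodified method generically converges Q-quadratically, to isolated and non-isolated PŁ minima alike. The genericity can be placed on the cost, in the class $C^3$, or on the retraction, in the class $C^2$. Theorem 4.2 uses no genericity and raises the R-order above $1+\theta$ for $\theta<1/2$. An example shows that this threshold is exact and that the exceptional set in Theorem 4.1 can be nonempty.

The argument runs as follows. Suppose that the limiting Hessian has $m$ distinct positive eigenvalues. Then $m$ inner iterations give a step of Newton quality. The test (1) can be met earlier only if the spectral components of the gradient are very unequal in size. Restarted CG does not increase this imbalance, except through cancellations in its residual polynomial. We show that the restart map preserves volume in logarithmic coordinates, and deduce that deep cancellations almost surely cease. The tolerance in (1) then falls faster than the imbalance can grow, so every late step uses $m$ inner iterations.

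The description of restarted CG by spectral weights goes back to Akaike [Aka59] and Forsythe [For68]; see [CST26] for the recent resolution of Forsythe's conjecture on fixed restart lengths. We have not found the volume property in that literature.

Section 2 fixes the setting. The inner iteration is studied in Section 3. The two theorems are stated and proved in Section 4. Examples follow in Section 5 and conclusions in Section 6.

## 2 General theory

Let $M$ be a smooth Riemannian manifold of finite dimension $d$. A cost $f$ is *admissible* if it is $C^2$ with a locally Lipschitz Hessian. A *retraction* is here a $C^2$ map $R:TM\to M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. The parameters $\theta,\kappa\in(0,1)$ are fixed, and arithmetic is exact. The model at $x$ is

$$\hat m_x(\eta)=f(x)+\langle\operatorname{grad}f(x),\eta\rangle+\tfrac12\langle\operatorname{Hess}f(x)\eta,\eta\rangle .$$

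**Algorithm 1 (RTR [ABG04])** Fix $0<\Delta_0<\bar\Delta$ and $\rho'\in[0,\frac14)$, and put $w_0=x_0$. As long as $\operatorname{grad}f(x_k)\ne0$:

1. Compute $\eta_k$ by Algorithm 2 with radius $\Delta_k$, and form the trial point $w_{k+1}=R_{x_k}(\eta_k)$.
2. Set $\rho_k=(f(x_k)-f(w_{k+1}))/(\hat m_{x_k}(0)-\hat m_{x_k}(\eta_k))$.
3. Set $\Delta_{k+1}=\Delta_k/4$ if $\rho_k<\frac14$, set $\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$ if $\rho_k>\frac34$ and $\|\eta_k\|=\Delta_k$, and keep the radius otherwise.
4. Set $x_{k+1}=w_{k+1}$ if $\rho_k>\rho'$, and $x_{k+1}=x_k$ otherwise.

A run is *infinite* if it never reaches a critical point.

**Definition 2.1 (Morse–Bott manifold)** *A Morse–Bott manifold of $f$ is an embedded $C^1$ submanifold $S$ of critical points such that, for every $v\in S$, the operator $\operatorname{Hess}f(v)$ is positive semidefinite with kernel $T_vS$. We write $m(v)$ for the number of its distinct positive eigenvalues.*

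A nondegenerate minimum is the case $S=\{v\}$. A *PŁ minimum* is a local minimum $v$ near which $f(x)-f(v)\le C\|\operatorname{grad}f(x)\|^2$. For $C^2$ costs, this holds if and only if $v$ lies on a Morse–Bott manifold, and that manifold then contains all critical points near $v$ [RB23a, Section 2]. In particular, countably many Morse–Bott manifolds cover all PŁ minima.

**Definition 2.2 (prevalence [Chr72, HSY92])** *A Borel subset of a separable Fréchet space is shy if some compactly supported Borel probability measure gives mass zero to all its translates. A property holds for almost every element if it fails only within a shy set.*

A countable union of shy sets is shy, and in finite dimension the shy sets are the Lebesgue null sets [HSY92]. We use three spaces, each with the topology of locally uniform convergence of derivatives:

- the space $C^3(M)$;
- its subspace $C^3_S(M)$ of functions whose derivatives of order $0$ to $3$ vanish on $S$;
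- the space $\mathcal W$ of fiber-preserving $C^2$ maps $W:TM\to TM$ whose derivatives of order $0$ to $2$ vanish along the zero section.

For $W\in\mathcal W$, the map $R^W_x(\eta)=R_x(\eta+W(x,\eta))$ is a retraction. It is of second order whenever $R$ is.

Local computations take place in a chart with image $\mathbb R^d$. A smooth orthonormal frame, with matrix $B(x)$ in the chart, identifies each tangent space with $\mathbb R^d$. Let $g(x)$ and $H(x)$ be the gradient and Hessian in this frame. Taylor's theorem gives, locally uniformly,

$$\begin{aligned}R_x(\eta)&=x+B(x)\eta+O(\|\eta\|^2),\\ g(R_x\eta)&=g(x)+H(x)\eta+O(\|\eta\|^2+\|g(x)\|\|\eta\|),\\ f(R_x\eta)&=\hat m_x(\eta)+O(\|\eta\|^3+\|g(x)\|\|\eta\|^2).\end{aligned}\tag{2}$$

Near a critical point $\bar x$,

$$g(x)=H(\bar x)B(\bar x)^{-1}(x-\bar x)+O(\|x-\bar x\|^2),\qquad H(x)=H(\bar x)+O(\|x-\bar x\|).\tag{3}$$

The positive constants $c,C$ may change from line to line. The notation $X\asymp Y$ means $cY\le X\le CY$, and $|E|$ is the Lebesgue measure of a set $E$.

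## 3 Computing a trust-region step

**Algorithm 2 (truncated CG)** Given $(g,H,\Delta)$, start from $\eta^0=0$, $r_0=g$, $p_0=-g$, and iterate

$$\alpha_j=\frac{\|r_j\|^2}{\langle p_j,Hp_j\rangle},\quad\eta^{j+1}=\eta^j+\alpha_jp_j,\quad r_{j+1}=r_j+\alpha_jHp_j,\quad p_{j+1}=-r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}p_j.\tag{4}$$

If $\langle p_j,Hp_j\rangle\le0$, return the best point of norm $\Delta$ on the line $\eta^j+\mathbb Rp_j$. If $\|\eta^{j+1}\|\ge\Delta$, return the point of norm $\Delta$ between $\eta^j$ and $\eta^{j+1}$. Otherwise return the first $\eta^j$ that satisfies (1).

The output achieves the Cauchy decrease $\frac12\|g\|\min(\Delta,\|g\|/\|H\|)$; see [NW99, Chapter 4]. The *free step* $\eta(g,H)$ is the output for $\Delta=\infty$. It is defined when only positive curvature is met.

### 3.1 Comparison with a semidefinite system

Let $A$ be symmetric with $m$ distinct nonzero eigenvalues, all in $[\mu,L]\subset(0,\infty)$, and let $b\in\operatorname{range}A$. Bars denote the quantities (4) for $(g,H)=(b,A)$, with no stopping test. They are held constant once the residual vanishes.

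The following facts are classical. We have $\bar r_j=b+A\bar\eta^j=\varphi_j(A)b$, where $\varphi_j(0)=1$, $\deg\varphi_j\le j$, and the zeros of $\varphi_j$ lie in $[\mu,L]$. The residual $\bar r_j$ is orthogonal to $\operatorname{span}(b,\dots,A^{j-1}b)$, which contains $\bar\eta^j$. Finally, $\bar r_m=0$. In particular, $\|\varphi_j(A)\|\le C$ and $\|\bar r_j\|+\|\bar\eta^j\|\le C\|b\|$.

The first lemma plays the role of [RB23b, Lemma 4.2].

**Lemma 3.1** *Let $\varepsilon=\|b\|>0$, $\|g-b\|\le C_0\varepsilon^2$ and $\|H-A\|\le C_0\varepsilon$. If $\varepsilon$ is small enough, the free step is defined and is reached after $j\le m$ iterations, and*

$$\|r_i-\bar r_i\|+\|\eta^i-\bar\eta^i\|\le C\varepsilon^2\qquad(0\le i\le j).$$

*The constant and the bound on $\varepsilon$ depend only on $d,\mu,L,C_0,\theta,\kappa$.*

*Proof.* One iteration maps the triple $(r_i,p_i,Hp_i)$ to $(r_{i+1},p_{i+1},\eta^{i+1}-\eta^i)$. This map is homogeneous of degree one, and it is smooth where $r_i\neq0$ and $\langle p_i,Hp_i\rangle>0$. The identities $\langle\bar p_i,\bar r_i\rangle=-\|\bar r_i\|^2$ and $\langle\bar p_i,A\bar p_i\rangle=-\langle\bar r_i,A\bar p_i\rangle$ give $\|\bar r_i\|\le\|\bar p_i\|\le(L/\mu)\|\bar r_i\|$. Hence the triples $(\bar r_i,\bar p_i,A\bar p_i)/\|\bar r_i\|$ lie in a fixed compact subset of the domain of smoothness.

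Assume that the errors in $r_i,p_i,\eta^i$ are $O(\varepsilon^2)$, as they are for $i=0$. Then $Hp_i-A\bar p_i=O(\varepsilon^2)$ as well. If (1) fails at $i$, then $\|r_i\|>\|g\|^{1+\theta}$, and therefore $\|\bar r_i\|\ge c\varepsilon^{1+\theta}$. The two triples thus differ by $O(\varepsilon^{1-\theta})\|\bar r_i\|$. So the curvature is positive, the map is uniformly Lipschitz between the triples, and the errors at $i+1$ are $O(\varepsilon^2)$. If index $m$ is reached, then $\|r_m\|=O(\varepsilon^2)$ and (1) holds. ∎

The next inequality is a form of Forsythe's monotonicity property [For68].

**Lemma 3.2** *If $\deg\varphi\le j$ and $\varphi(0)=1$, then $\|\varphi(A)\bar r_j\|\,\|b\|\ge(\mu/L)\|\bar r_j\|^2$.*

*Proof.* Let $A^\dagger$ be the pseudoinverse. Both $(\varphi(A)-I)A^\dagger b$ and $A^\dagger(\bar r_j-b)=\bar\eta^j$ are orthogonal to $\bar r_j$. Hence $\langle\varphi(A)\bar r_j,A^\dagger b\rangle=\langle\bar r_j,A^\dagger\bar r_j\rangle\ge\|\bar r_j\|^2/L$. Now apply the Cauchy–Schwarz inequality. ∎

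### 3.2 The restart map

Let $\Lambda=\operatorname{diag}(\lambda_1I_{n_1},\dots,\lambda_mI_{n_m})$ with distinct $\lambda_i\in[\mu,L]$, and let $n=\sum n_i$. Split $u\in\mathbb R^n$ into blocks $u_i\in\mathbb R^{n_i}$. The *restart map* $T_j$ sends $u$ to the residual $\bar r_j$ for $(b,A)=(u,\Lambda)$. Thus $(T_ju)_i=\varphi_j(\lambda_i)u_i$ and $T_m=0$. Constants in this subsection depend only on $d,\mu,L$ and a lower bound for the gaps between the $\lambda_i$.

Suppose that all $\beta_i=\|u_i\|^2$ are positive. Then $\varphi_j$ is characterized by $\varphi_j(0)=1$ and

$$\sum_i\beta_i\varphi_j(\lambda_i)P(\lambda_i)=0\qquad(\deg P<j).\tag{5}$$

Heine's formula for orthogonal polynomials [Sze75, Section 2.2] reads

$$\varphi_j(\lambda)=\frac{\sum_{|I|=j}\beta^IV_I^2\prod_{l\in I}(\lambda_l-\lambda)}{\sum_{|I|=j}\beta^IV_I^2\prod_{l\in I}\lambda_l},\tag{6}$$

where $\beta^I=\prod_{l\in I}\beta_l$ and $V_I$ is the Vandermonde determinant of $(\lambda_l)_{l\in I}$. For $t\ge1$ define

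$$\nu(du)=\prod_i\frac{du_i}{\|u_i\|^{n_i}},\qquad\operatorname{bal}(u)=\frac{\min_i\|u_i\|}{\|u\|},\qquad Z(t)=\{u:\ \|u\|\le1,\ \min_i\|u_i\|\ge e^{-t}\}.$$

Note that $\nu(Z(t))\le Ct^m$.

**Lemma 3.3 (preservation of volume)** *Let $1\le j<m$, and let $E$ be a Borel set of vectors with nonzero blocks. Then $\nu(T_j^{-1}E)\le2^m\nu(E)$.*

*Proof.* Write $u_i=e^{\zeta_i}\hat u_i$ with $\|\hat u_i\|=1$. Then $\nu$ is the product of $d\zeta$ and the surface measures of the spheres. With $\varphi=\varphi_j$, the map $T_j$ multiplies each $\hat u_i$ by a sign and sends $\zeta$ to

$$F(\zeta)=(\zeta_i+\log|\varphi(\lambda_i)|)_i.$$

The set where no $\varphi(\lambda_i)$ vanishes splits into at most $2^m$ open sets according to the signs. It suffices to prove that on each of them $F$ is injective and $|\det\mathrm DF|=1$.

Equip $\mathbb R^m$ with the inner product with weights $\beta_i\varphi(\lambda_i)^2/\lambda_i$. Let $\Pi$ be the orthogonal projector onto

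$$\mathcal V=\{(\lambda_iP(\lambda_i)/\varphi(\lambda_i))_i:\ \deg P<j\}.$$

Let $\dot\varphi$ be the derivative of $\varphi$ in a direction $\dot\zeta$, and put $X=(\dot\varphi(\lambda_i)/\varphi(\lambda_i))_i$. Since $\dot\varphi(0)=0$, we have $X\in\mathcal V$. Differentiating (5) shows that $2\dot\zeta+X$ is orthogonal to $\mathcal V$. Hence $X=-2\Pi\dot\zeta$, and $\mathrm DF=I-2\Pi$ is a reflection.

Now let two points have the same signs and the same image, with polynomials $\varphi$ and $\tilde\varphi$. Put $c_i=\beta_i\varphi(\lambda_i)^2=\tilde\beta_i\tilde\varphi(\lambda_i)^2$. Write (5) at both points with $P=(\varphi-\tilde\varphi)/\lambda$ and subtract. This gives

$$\sum_i\frac{c_i\,(\varphi(\lambda_i)-\tilde\varphi(\lambda_i))^2}{\lambda_i\,\varphi(\lambda_i)\tilde\varphi(\lambda_i)}=0 .$$

All denominators are positive, so $\varphi(\lambda_i)=\tilde\varphi(\lambda_i)$ for all $i$, and the two points coincide. ∎

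**Lemma 3.4 (cancellations)** *For $0<\tau<1$ there is a set $\mathcal N(\tau)$, jointly Borel in $u$ and the $\lambda_i$, with*

$$\nu(\mathcal N(\tau)\cap Z(t))\le Ct^m\tau^{1/m}\qquad(t\ge1)$$

*and the following property. If $u\notin\mathcal N(\tau)$ has nonzero blocks and $1\le j<m$, then*

$$\|T_ju\|\ge c\min_i\|u_i\|,\qquad\operatorname{bal}(T_ju)\ge c\tau\operatorname{bal}(u).\tag{7}$$

*Proof.* Lagrange interpolation at $0$ gives $\max_i|\varphi_j(\lambda_i)|\ge c$. This proves the first inequality.

Let $N_{ij}(\beta)$ be the numerator of (6) at $\lambda=\lambda_i$. It is a combination of the monomials $\beta^I$ with $|I|=j$ and $i\notin I$, and all its coefficients have modulus $\asymp1$. Let $M_{ij}$ be the largest of these monomials. Define $\mathcal N(\tau)$ as the set where $|N_{ij}|<\tau M_{ij}$ for some $i$ and some $j<m$.

Order the blocks so that $\|u_1\|\ge\dots\ge\|u_m\|$. The denominator of (6) is $\asymp\beta_1\cdots\beta_j$. Outside $\mathcal N(\tau)$, the norm of $(T_ju)_i$ therefore lies between $c\tau$ and $C$ times

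$$\|u_{j+1}\|^2/\|u_i\|\quad(i\le j),\qquad\qquad\|u_i\|\quad(i>j).$$

The largest of these numbers is $\|u_{j+1}\|$. The smallest is at least $\|u_{j+1}\|\,\|u_m\|/\|u_1\|$. This proves the second inequality.

For the measure, cover the values of $\beta$ on $Z(t)$ by $O(t^m)$ products of dyadic intervals, and rescale each product to $[1,2]^m$. On each of them we must bound the measure of a set $\{|P|<C\tau\}$. Here $P$ is affine in each variable and homogeneous of degree $j$, and one of its coefficients has modulus at least $1$.

For such $P$, the set $\{|P|<\tau\}$ has measure at most $2j\tau^{1/j}$. This is clear for $j=1$. For $j>1$, choose a variable that occurs in a monomial with such a coefficient, and let $P'$ be the partial derivative in that variable. By induction, $\{|P'|<\tau^{(j-1)/j}\}$ has measure at most $2(j-1)\tau^{1/j}$. On the complement, integration in the chosen variable contributes at most $2\tau^{1/j}$. ∎

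**Lemma 3.5** *Let $1\le j\le m$, $t\ge1$, $\delta\ge e^{-2t}$, and $0<\|u_i'\|\le1$ for all $i$. Then*

$$\nu\{u\in Z(t):\|T_ju-u'\|\le\delta\}\le Ct^m\delta^n\prod_i\|u_i'\|^{-n_i}.$$

*Proof.* For $j=m$ the set is empty unless $\|u'\|\le\delta$, and then the bound on $\nu(Z(t))$ suffices.

Let $j<m$ and $\tau=e^{-2mnt}$. The set $\mathcal N(\tau)$ contributes at most $Ct^m\delta^n$. For the other $u\in Z(t)$, by (7), every block of $T_ju$ has norm between $ce^{-Ct}$ and $C$. By Lemma 3.3, it remains to bound the $\nu$-measure of the vectors with such blocks that lie within $\delta$ of $u'$. We do this block by block. If $\|u_i'\|\ge2\delta$, the $i$th factor is at most $C(\delta/\|u_i'\|)^{n_i}$. Otherwise it is at most $Ct\le Ct(2\delta/\|u_i'\|)^{n_i}$. ∎

## 4 Convergence analysis

Let $j_k$ be the number of inner iterations at step $k$. Fix a Borel probability measure $\pi$ on $M$, for instance a point mass or a measure equivalent to the volume. We call the method *quadratic on* a set of PŁ minima if the following holds for $\pi$-almost every $x_0$: if the run is infinite and converges to a point $v$ of that set, then $j_k=m(v)$ for all large $k$, and

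$$\operatorname{dist}(x_{k+1},v)=O\big(\operatorname{dist}(x_k,v)^2\big).$$

**Theorem 4.1 (generic quadratic convergence)** *Let $0<\theta<1$, let $f$ be admissible, and let $R$ be a $C^2$ retraction.*

*(a) For almost every $h\in C^3(M)$, Algorithm 1–2 applied to $f+h$ is quadratic on the set of nondegenerate local minima of $f+h$.*

*(b) Let $S$ be a Morse–Bott manifold of $f$. For almost every $h\in C^3_S(M)$, Algorithm 1–2 applied to $f+h$ is quadratic on $S$.*

*(c) For almost every $W\in\mathcal W$, Algorithm 1–2 applied to $f$ with the retraction $R^W$ is quadratic on the set of all PŁ minima of $f$.*

With $f=0$, part (a) is a statement about almost every $C^3$ cost. The perturbations in (b) change neither $S$ nor the Hessian along it. Part (c) imposes no genericity on the cost.

**Theorem 4.2 (every run)** *Let $f$ be admissible, let $R$ be a $C^2$ retraction, and let an infinite run converge to a PŁ minimum $v$. Put $m=m(v)$. If $m=1$, the convergence is Q-quadratic. If $m\ge2$ and $0<\theta<\frac12$, then $\operatorname{dist}(x_k,v)\le\exp(-cq^k)$ for some $c>0$ and all large $k$, where*

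$$q=\big(q_0(1+\theta)^{m-2}\big)^{1/(m-1)}>1+\theta,\qquad q_0=\min\Big\{\frac32,\frac1{1-\theta}\Big\}.$$

Both theorems concern convergent runs, as does [ABG04, Theorem 4.5]. For the capture of the iterates by PŁ minima we refer to [RB23b].

### 4.1 Local convergence of every run

Write $g_k=g(x_k)$, $H_k=H(x_k)$ and $\gamma_k=\|g_k\|$. The following statement is essentially known [ABG07, RB23b]. We prove it in the form needed below.

**Proposition 4.3** *Let an infinite run converge to a point $v$ of a Morse–Bott manifold $S$. For all large $k$, the step is accepted and equals the free step. Moreover,*

$$\|\eta_k\|\asymp\gamma_k\asymp\operatorname{dist}(x_k,S)\asymp\operatorname{dist}(x_k,v),\qquad g_{k+1}=r_{j_k}+O(\gamma_k^2),\qquad\gamma_{k+1}=O(\gamma_k^{1+\theta}).$$

*Proof.* Let $\bar x$ be a point of $S$ nearest to $x_k$. Then $x_k=\operatorname{Exp}_{\bar x}\xi$ with $\xi$ normal to $S$. By (3), Lemma 3.1 applies with $A=H(\bar x)$ and $b=A\xi$. Thus $\gamma_k\asymp\operatorname{dist}(x_k,S)$, the free step exists, and all inner iterates are $O(\gamma_k)$.

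Consequently $\|\eta_k\|\le\min(\Delta_k,C\gamma_k)$, and the Cauchy decrease is at least $c\gamma_k\|\eta_k\|$. By (2), $\rho_k=1+O(\gamma_k)$. So the steps are eventually accepted and the radius stops decreasing. Since $\gamma_k\to0$, the radius is eventually inactive.

The estimates for $g_{k+1}$ now follow from (1) and (2). Also $\|H_k\eta_k\|\ge(1-\kappa)\gamma_k$, so $\|\eta_k\|\asymp\gamma_k$. Finally, $\operatorname{dist}(x_k,v)\le C\sum_{i\ge k}\gamma_i\le C\gamma_k$. ∎

*Proof of Theorem 4.2.* Let $A=H(v)$, and let $b_k$ be the projection of $g_k$ on $\operatorname{range}A$. By (3) and Proposition 4.3, Lemma 3.1 applies to $(b_k,A)$ for large $k$. Hence $j_k\le m$ and $b_{k+1}=\bar r+O(\gamma_k^2)$, where $\bar r$ is the $j_k$th residual for $(b_k,A)$. In particular,

$$j_k=m\quad\Longrightarrow\quad\gamma_{k+1}=O(\gamma_k^2).\tag{8}$$

This settles the case $m=1$.

Suppose that $j_{k+1}\le j_k$. Let $\varphi$ be the residual polynomial for $(b_{k+1},A)$ after $j_{k+1}$ iterations. Then $\|\varphi(A)b_{k+1}\|\le C\gamma_{k+1}^{1+\theta}$, and Lemma 3.2 gives

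$$\|\bar r\|^2\le C\gamma_k\|\varphi(A)\bar r\|\le C\gamma_k(\gamma_{k+1}^{1+\theta}+\gamma_k^2).$$

Since $\gamma_{k+1}\le\|\bar r\|+C\gamma_k^2$, we obtain $\gamma_{k+1}^2\le C\gamma_k\gamma_{k+1}^{1+\theta}+C\gamma_k^3$. Hence $\gamma_{k+1}=O(\gamma_k^{q_0})$.

Divide the large indices into maximal intervals on which $j_k$ increases strictly. Each interval has length $l\le m$. If $l<m$, the product of the orders of its steps is at least $q_0(1+\theta)^{l-1}\ge q^l$. If $l=m$, its last step has $j_k=m$, and the product is at least $2(1+\theta)^{m-1}$. This is at least $q^m$, because $q\le q_0$ and $q_0^2\le2(1+\theta)$. Across each interval, therefore,

$$\log(1/\gamma_{k+l})\ge q^l\log(1/\gamma_k)-C.$$

Iterating from an index where $\gamma_k$ is small proves the bound. ∎

### 4.2 Random perturbations

We now construct the measures required by Definition 2.2. Random multiscale series are a familiar device in the theory of prevalence; see, e.g., [FJ06]. Fix a chart.

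*Random costs.* Consider the half-open dyadic cubes $Q\subset[-2,2]^d$ of side $2^{-l}$, $l\ge1$. Let $c_Q$ be the center of $Q$, and let $Q^*$ be the closed concentric cube of twice the side. Let $\chi$ be a smooth function supported in $[-1,1]^d$ and equal to $1$ near $[-\frac12,\frac12]^d$. Let $P_Q$ be a polynomial of degree at most two, without constant term, with coefficient vector $\xi_Q$. All coefficients are independent and uniform on $[-1,1]$. Set

$$h_Q(x)=l^{-2}\,8^{-l}\,(\chi P_Q)\big(2^l(x-c_Q)\big),\qquad h^S=\sum_{Q^*\cap S=\emptyset}h_Q .$$

Cubes $Q^*$ of equal size have bounded overlap, so the terms of level $l$ have total $C^3$ norm $O(l^{-2})$. The series therefore converges in $C^3$, uniformly in the coefficients, and $h^S\in C^3_S(M)$.

*Random retractions.* Let $\psi$ be smooth, supported in $[\frac14,2]$ and equal to $1$ on $[\frac12,1]$. Let $\chi_0$ be smooth, compactly supported in the chart and equal to $1$ on $[-2,2]^d$. For independent $\xi_l$, uniform on $[-1,1]^d$, set

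$$W^*(x,\eta)=\chi_0(x)\sum_{l\ge1}l^{-2}\,4^{-l}\,\psi(2^l\|\eta\|)\,\xi_l .$$

The $l$th term has $C^2$ norm $O(l^{-2})$ and vanishes near the zero section. Hence $W^*\in\mathcal W$.

Both series depend continuously on coefficients that range over a compact product space. Their laws thus have compact support.

**Proposition 4.4** *Let $S$ be a Morse–Bott manifold of an admissible $f$. Fix $x_0$, $R$ and $W_0\in\mathcal W$. Run Algorithm 1–2 either with cost $f+h^S$ and retraction $R$, or with cost $f$ and retraction $R^{W_0+W^*}$. Almost surely, if the run is infinite and converges to a point $v\in S\cap[-1,1]^d$, then $j_k=m(v)$ for all large $k$.*

The proof occupies the next two subsections. In both models, the Hessian along $S$ is not random.

### 4.3 The law of one step

Fix $v_0\in S\cap[-1,1]^d$. Let $m=m(v_0)$, and let $n$ be the codimension of $S$ at $v_0$. We may assume $n\ge1$, since otherwise no infinite run converges to a point of $S$ near $v_0$.

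Let $s:Y\to S$ be a $C^1$ parametrization by a small ball $Y\subset\mathbb R^{d-n}$, with $s(0)=v_0$. The matrix $A(y)=H(s(y))$ is Lipschitz in $y$. Its positive eigenvalues form $m$ uniformly separated groups, of sizes $n_1,\dots,n_m$. The mean $\lambda_i(y)$ of the $i$th group and its spectral projector are Lipschitz in $y$. Projecting a fixed eigenbasis and orthonormalizing yields a Lipschitz family of isometries $E(y):\mathbb R^n\to\operatorname{range}A(y)$ that map the $i$th block onto the $i$th spectral subspace.

Let $\Lambda(y)$, $T^y_j$ and $\mathcal N^y(\tau)$ be the objects of Section 3.2 for the values $\lambda_i(y)$. Put $\bar A(y)=E(y)\Lambda(y)E(y)^T$. Then $\bar A(y)=A(y)$ whenever $m(s(y))=m$. Define

$$\Phi(y,u)=s(y)+B(s(y))E(y)\Lambda(y)^{-1}u .$$

Near the origin, $\Phi$ differs from an invertible affine map by a map with arbitrarily small Lipschitz constant. It therefore provides bi-Lipschitz coordinates $z=(y,u)$ on a small open neighborhood $U$ of $v_0$. In these coordinates $S=\{u=0\}$ and $\|u\|\asymp\operatorname{dist}(x,S)$. We take $U\subset[-\frac32,\frac32]^d$ so small that $\|u\|\le1/e$ on it.

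Let $\mathcal E$ be the event that the run is infinite and converges to some $v\in S\cap U$ with $m(v)=m$. For each value of $m$, countably many such neighborhoods cover the points $v\in S\cap[-1,1]^d$ with $m(v)=m$. It is thus enough to prove Proposition 4.4 on $\mathcal E$.

When $w_k\in U$, let $z_k=(y_k,u_k)$ be its coordinates, and put

$$\varepsilon_k=\|u_k\|,\qquad a_k=\log(1/\varepsilon_k).$$

For $x\in U\setminus S$, let $D$ be the distance from $x$ to $S$ in the chart. Let $Q(x)$ be the largest dyadic cube that contains $x$ and has side at most $D/(4\sqrt d)$. All points of $Q(x)^*$ are at distance between $D/2$ and $3D/2$ from $S$. In particular, $h_{Q(x)}$ occurs in $h^S$.

Given an integer $\Gamma\ge1$, let $U_k$ be the set of points of $U\setminus S$ with $\log(1/\|u\|)\ge(1+\theta)^k/\Gamma$. We call the index $k$ *regular* if the following conditions hold.

- **(R1)** $x_k=w_k\in U_k$ and $w_{k+1}\in U$.
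- **(R2)** $\eta_k$ is the free step, $j_k\le m$, $\|g_k\|\le\Gamma\varepsilon_k$, $\|H_k\|\le\Gamma$, and $\varepsilon_k/\Gamma\le\|\eta_k\|\le\Gamma\varepsilon_k$.
- **(R3)** $\|z_{k+1}-(y_k,T^{y_k}_{j_k}u_k)\|\le\Gamma\varepsilon_k^2$ and $\|T^{y_k}_{j_k}u_k\|\le\Gamma\varepsilon_k^{1+\theta}$.
- **(R4)** For the random cost, none of $w_0,\dots,w_{k-1}$ lies in $Q(w_k)^*$. For the random retraction, $\|\eta_i\|>4\|\eta_k\|$ for all $i<k$.

**Lemma 4.5** *For every run in $\mathcal E$ there is a $\Gamma$ for which all large indices are regular.*

*Proof.* Proposition 4.3 gives $a_{k+1}\ge(1+\theta)a_k-C$. It thereby gives (R1), (R4), and (R2) apart from $j_k\le m$.

We drop the index $k$. Since $A=\bar A$ at the limit and $\operatorname{dist}(x,v)=O(\varepsilon)$, we have $A(y)-\bar A(y)=O(\varepsilon)$. By (3) at $s(y)$,

$$g=E(y)u+O(\varepsilon^2),\qquad H=\bar A(y)+O(\varepsilon).$$

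Lemma 3.1 yields $j\le m$, $\|T_j^yu\|=O(\varepsilon^{1+\theta})$, and

$$\eta=E(y)\Lambda(y)^{-1}(T^y_ju-u)+O(\varepsilon^2).$$

By (2), the next point is $\Phi(y,T^y_ju)+O(\varepsilon^2)$. Since $\Phi^{-1}$ is Lipschitz, (R3) follows. ∎

We fix $\Gamma$ from now on, and allow constants to depend on it. Put $N=d(d+3)$, and let

$$\mathcal B(y,u)=\bigcup_{j=1}^m\{z':\|z'-(y,T_j^yu)\|\le\Gamma\|u\|^2\}.$$

The *history* at time $k$ consists of $w_0,\dots,w_k$ together with the values, gradients and Hessians of the cost at $w_0,\dots,w_{k-1}$. It determines which indices $i<k$ are regular.

**Lemma 4.6** *There are $k_0$ and $C$ such that, for all $k\ge k_0$, all events $G$ determined by the history at time $k$, and all Borel sets $\mathcal D$,*

$$\mathbb P\big(G,\ k\text{ regular},\ (z_k,z_{k+1})\in\mathcal D\big)\le C\,\mathbb E\Big[\mathbf 1_{G\cap\{w_k\in U_k\}}\;a_k^N\varepsilon_k^{-2d}\,\big|\{z'\in\mathcal B(z_k):(z_k,z')\in\mathcal D\}\big|\Big].$$

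*Proof.* Choose $k_0$ so that $\|u\|$ is small on $U_k$ for $k\ge k_0$. For $x\in U_k$, the map $\Phi^{-1}\circ R_x$ is then uniformly bi-Lipschitz on the small tangent vectors that it sends into $U$. It suffices to show that the vector passed to $R_{w_k}$ has, on the regular event, a conditional density at most $Ca_k^N\varepsilon_k^{-2d}$. Indeed, (R3) confines $z_{k+1}$ to $\mathcal B(z_k)$. Write $\varepsilon=\varepsilon_k$ and $a=a_k$.

*Random retraction.* Split the event according to the $l$ for which $2^{-l-1}<\|\eta_k\|\le2^{-l}$, and condition on all coefficients except $\xi_l$. Under (R4), the $l$th term of $W^*$ vanishes at all earlier steps. By induction on those steps, the history, the vector $\eta_k$, and the validity of (R4) with this $l$ do not depend on $\xi_l$. The vector $\eta_k+(W_0+W^*)(x_k,\eta_k)$ is then uniform on a cube of side $2l^{-2}4^{-l}$. By (R2), this side is at least $ca^{-2}\varepsilon^2$, which proves the claim.

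*Random cost.* Split the event according to $Q=Q(w_k)$, and condition on all coefficients except $\xi_Q$. If $w_0,\dots,w_{k-1}$ avoid $Q^*$ for one value of $\xi_Q$, then, by induction, the history is the same for all values. So $G$, (R4) and $w_k$ may be treated as fixed.

The gradient and Hessian $(g,H)$ at $w_k$ are affine functions of $\xi_Q$. The side $2^{-l}$ of $Q$ is $\asymp\varepsilon$, so $l\le Ca$. Hence $(g,H)$ lies in a product $\mathcal K$ of two balls, of radii $C\varepsilon^2$ and $C\varepsilon$, and it has density at most $Ca^N/|\mathcal K|$. Here we use that $P_Q$ has $N/2$ coefficients, and that the passage from coordinate derivatives to $(g,H)$ is block triangular with determinant $\asymp1$.

For a Borel set $X\subset\{\varepsilon/\Gamma\le\|\eta\|\le\Gamma\varepsilon\}$, put

$$\mathcal A=\{(g,H)\in\mathcal K:\ \|g\|\le\Gamma\varepsilon,\ \|H\|\le\Gamma,\ \eta(g,H)\in X\}.$$

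We must show that $|\mathcal A|\le C|\mathcal K|\,|X|\,\varepsilon^{-2d}$. For $O$ orthogonal and $\sigma>0$, let $\Psi(g,H)=(Og,\sigma^{-1}OHO^T)$. This transformation only rotates the residuals in (4). It leaves the test (1) unchanged, and

$$\eta(\Psi(g,H))=\sigma O\,\eta(g,H).$$

Let $1\le\sigma\le1+\varepsilon$ and $\|O-I\|\le\varepsilon$. Then $\Psi^{-1}\mathcal A$ lies in a fixed concentric enlargement $\mathcal K'$ of $\mathcal K$ with $|\mathcal K'|\le C|\mathcal K|$. Also $\Psi^{-1}$ does not decrease volume. Therefore

$$|\mathcal A|\le\big|\{(g,H)\in\mathcal K':\sigma O\,\eta(g,H)\in X\}\big|.\tag{9}$$

We average (9) over $\sigma$ uniform on $[1,1+\varepsilon]$ and over $O$ distributed by normalized Haar measure on the ball $\|O-I\|\le\varepsilon$. This ball has Haar measure $\asymp\varepsilon^{d(d-1)/2}$. For a unit vector $e$, each fiber of $O\mapsto Oe$ is a coset of $O(d-1)$, and it meets the ball in a set of fiber measure $O(\varepsilon^{(d-1)(d-2)/2})$. So $Oe$ has density $O(\varepsilon^{1-d})$ on the sphere. It follows that $\sigma O\eta$ has Lebesgue density at most $C(\varepsilon\|\eta\|)^{-d}$. Only vectors with $\|\eta\|\ge\varepsilon/(2\Gamma)$ contribute to (9), and the required bound follows. ∎

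### 4.4 Proof of Proposition 4.4

By Lemma 4.5 and a countable union over $\Gamma$, we may work on the part $\mathcal E_\Gamma$ of $\mathcal E$ where all large indices are regular for the fixed $\Gamma$. Write $u_{k,i}$ for the $i$th block of $u_k$.

*Step 1: a lower bound on all blocks.* The points of $\mathcal B(z_k)$ with some block of norm less than $\varepsilon_k^2a_k^{-N-1}$ have measure at most $C\varepsilon_k^{2d}a_k^{-N-1}$. By Lemma 4.6 and the definition of $U_k$, the probability that $k$ is regular and $z_{k+1}$ is such a point is $O((1+\theta)^{-k})$. By the Borel–Cantelli lemma, almost surely on $\mathcal E_\Gamma$,

$$\min_i\|u_{k+1,i}\|\ge\varepsilon_k^2\,a_k^{-N-1}\qquad\text{for all large }k.\tag{10}$$

In particular, $\log(1/\|u_{k+1,i}\|)\le\frac94a_k$ and $a_{k+1}\le\frac94a_k$ for large $k$. Hence $z_k\in Z_k:=Y\times Z(3^k)$ for all large $k$.

*Step 2: a bound on the density.* Fix $K\ge k_0$. For $k\ge K$, let $G_k$ be the event that $K,\dots,k-1$ are regular and $z_i\in Z_i$ for $K\le i\le k$. It is determined by the history at time $k$. Let $D_k$ be the least constant such that

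$$\mathbb P(G_k,\ z_k\in X)\le D_k\,(dy\otimes\nu)(X)\qquad\text{for all Borel sets }X.$$

On $Z_K$ the quantity $a_K^N\varepsilon_K^{-2d}$ is bounded, and on $Z_{K+1}$ Lebesgue measure is at most $dy\otimes\nu$. Lemma 4.6 thus gives $D_{K+1}<\infty$.

Let $k>K$ and $t=3^k$. Since $a_k\le t$ on $G_k$, Lemma 4.6 and Fubini's theorem give

$$\mathbb P(G_{k+1},\ z_{k+1}\in X)\le Ct^ND_k\int_{X\cap Z_{k+1}}J(z')\,dz',$$

where

$$J(z')=\int_{Z_k}\|u\|^{-2d}\,\mathbf 1_{\{z'\in\mathcal B(y,u)\}}\,dy\,\nu(du).$$

Split $Z_k$ into $O(t)$ shells $2^{-l-1}<\|u\|\le2^{-l}$. On such a shell, put $\delta=\Gamma4^{-l}\ge e^{-2t}$. Then $\|u\|^{-2d}\le C\delta^{-d}$. The indicator confines $y$ to a ball of measure $C\delta^{d-n}$. For each $y$ and $j$, Lemma 3.5 bounds the integral over $u$. The powers of $\delta$ cancel, and we obtain

$$J(y',u')\le Ct^{m+1}\prod_i\|u_i'\|^{-n_i}.$$

The last product is the density of $\nu$. Therefore $D_{k+1}\le C\,3^{(N+m+1)k}D_k$, so $D_k\le\exp(Ck^2)$ with $C$ depending on $K$.

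*Step 3: deep cancellations cease.* By Lemma 3.4 and Step 2,

$$\mathbb P\big(G_k,\ u_k\in\mathcal N^{y_k}(e^{-k^3})\big)\le C\exp(Ck^2)\,3^{mk}\,e^{-k^3/m},$$

which is summable in $k$. By Step 1, almost every run in $\mathcal E_\Gamma$ belongs, for some $K$, to all the $G_k$. The Borel–Cantelli lemma and a union over $K$ now show that, almost surely on $\mathcal E_\Gamma$,

$$u_k\notin\mathcal N^{y_k}(e^{-k^3})\qquad\text{for all large }k.\tag{11}$$

*Step 4: conclusion.* Consider a run that satisfies (10) and (11), and put $\tilde u=T^{y_k}_{j_k}u_k$. By (R3),

$$\|u_{k+1}\|\le C\max(\|\tilde u\|,\varepsilon_k^2).$$

For each block, use (R3) if $\|\tilde u_i\|\ge2\Gamma\varepsilon_k^2$, and use (10) otherwise. This gives

$$\|u_{k+1,i}\|\ge c\,a_k^{-N-1}\max(\|\tilde u_i\|,\varepsilon_k^2).$$

If $j_k=m$, then $\tilde u=0$ and $\operatorname{bal}(u_{k+1})\ge ca_k^{-N-1}$. If $j_k<m$, then (7) and (11) give

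$$\operatorname{bal}(u_{k+1})\ge ca_k^{-N-1}\operatorname{bal}(\tilde u)\ge ca_k^{-N-1}e^{-k^3}\operatorname{bal}(u_k).$$

Since $a_k\le3^k$, in both cases $\operatorname{bal}(u_{k+1})\ge e^{-2k^3}\operatorname{bal}(u_k)$ for large $k$. Hence $\operatorname{bal}(u_k)\ge\exp(-Ck^4)$, with $C$ depending on the run.

Now suppose that $j_k<m$ at a large index. By (7) and (R3),

$$c\,\varepsilon_k\operatorname{bal}(u_k)\le\|\tilde u\|\le\Gamma\varepsilon_k^{1+\theta},$$

so $\theta a_k\le Ck^4$. But $a_k\ge(1+\theta)^k/\Gamma$ by (R1). Thus $j_k<m$ holds for only finitely many $k$. ∎

### 4.5 Proof of Theorem 4.1

By (8) and Proposition 4.3, the equality $j_k=m(v)$ for all large $k$ implies Q-quadratic convergence. The iterates are Borel functions of $x_0$ and of the perturbation, so the exceptional sets are Borel. Countably many charts have cubes $[-1,1]^d$ that cover $M$. Since countable unions of shy sets are shy, it suffices to treat limits in one such cube.

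For (b), apply Proposition 4.4 to $f+h_0$, where $h_0\in C^3_S(M)$ is arbitrary, and integrate over $x_0$ with respect to $\pi$. By Fubini's theorem, the law of $h^S$ gives mass zero to every translate of the exceptional set.

For (c), argue in the same way with $W_0$ and $W^*$, for each of countably many Morse–Bott manifolds that cover the PŁ minima.

For (a), use the law of $h_\xi=\sum_Qh_Q$, where the sum runs over all cubes and $\xi$ is the family of all coefficients. Absorb the translation into $f$, and fix $x_0$. The minima now depend on $\xi$. We deal with this by an exchange argument of the kind used for Palm distributions.

Fix an integer $i\ge1$. Let $V(\xi)$ be the set of critical points of $f+h_\xi$ in $[-1,1]^d$ at which the Hessian is at least $I/i$. The Hessians are uniformly Lipschitz, so these points are uniformly separated, and their number is bounded. The set $\{(v,\xi):v\in V(\xi)\}$ is closed, so sums over $V(\xi)$ are measurable by the Lusin–Novikov theorem [Kec95, Theorem 18.10].

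Let $\xi'$ be an independent copy of $\xi$. Let $\xi^v$ agree with $\xi$ on the cubes with $v\in Q^*$, and with $\xi'$ on the others. We claim that, for bounded Borel $F$,

$$\mathbb E\sum_{v\in V(\xi)}F(v,\xi)=\mathbb E\sum_{v\in V(\xi)}F(v,\xi^v).\tag{12}$$

Both sides are integrals of $F$ against finite measures. We may therefore assume that $F$ depends only on $v$ and on finitely many $\xi_Q$. Partition the points $v$ according to which of these finitely many $Q^*$ do not contain $v$. On each part, replace $\xi_Q$ by $\xi'_Q$ for those cubes. This preserves the law of $\xi$, and it does not affect whether $v\in V(\xi)$. This proves (12).

Let $F(v,\xi)$ indicate that the run for $f+h_\xi$ is infinite, converges to $v$, and has $j_k\ne m(v)$ infinitely often. For fixed $\xi$ and $v\in V(\xi)$,

$$f+h_{\xi^v}=\Big(f+\sum_{Q^*\ni v}h_Q\Big)+h^{\{v\}},$$

where the last term has coefficients $\xi'$. The cost in parentheses is admissible and has a nondegenerate minimum at $v$. By Proposition 4.4, the right-hand side of (12) vanishes, and hence so does the left-hand side. A union over $i$ and integration over $x_0$ complete the proof. ∎

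## 5 Examples

### 5.1 A run with prescribed order

The construction below prescribes the iterates and then interpolates the cost, in the manner of [CGT10].

**Proposition 5.1** *Let $\max\{\frac32,1+\theta\}\le\omega<2$. On $\mathbb R^2$ with $R_x(\eta)=x+\eta$, there are an admissible cost with a nondegenerate minimum at $0$ and a run converging to $0$ with $\|x_{k+1}\|\asymp\|x_k\|^\omega$. If $\omega>\frac32$, the cost can be chosen as a quadratic plus an element of $C^3_{\{0\}}(\mathbb R^2)$.*

*Proof.* Let $A=\operatorname{diag}(\lambda_1,\lambda_2)=\operatorname{diag}(1,2)$. Let $\varepsilon_{k+1}=\varepsilon_k^\omega/12$, with $\varepsilon_0$ small compared with $\Delta_0$ and $\kappa^{1/\theta}$. Let $(i,i')$ equal $(1,2)$ for even $k$ and $(2,1)$ for odd $k$. Define

$$x_k=\varepsilon_ke_i+\frac{\lambda_i}{\lambda_i-\lambda_{i'}}\,\varepsilon_{k+1}e_{i'},\qquad\eta_k=x_{k+1}-x_k,\qquad\sigma_k=\frac{\langle\eta_k,A\eta_k\rangle}{\|\eta_k\|^2},\qquad g_k=-\sigma_k\eta_k .$$

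Direct substitution gives $-\lambda_i\eta_k=Ax_k+O(\varepsilon_{k+2})$ and $\sigma_k=\lambda_i+O(\varepsilon_{k+1}^2/\varepsilon_k^2)$. Hence

$$g_k-Ax_k=O(\varepsilon_k^{\omega^2}+\varepsilon_k^{2\omega-1})=O(\varepsilon_k^2).$$

Let $\chi_1$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $\frac14$. Put

$$f(x)=\tfrac12\langle x,Ax\rangle+\sum_k\chi_1\Big(\frac{x-x_k}{\varepsilon_k}\Big)\langle g_k-Ax_k,\,x-x_k\rangle .$$

The supports are disjoint, and the derivatives of order $l\le3$ of the $k$th term are $O(\varepsilon_k^{3-l})$. So $f$ is admissible, and its Hessian at the critical point $0$ is $A$. If $\omega>\frac32$, these derivatives are $o(\varepsilon_k^{3-l})$, and the sum belongs to $C^3_{\{0\}}$.

At $x_k$ the gradient is $g_k$ and the Hessian is $A$. The first CG iterate is therefore $-g_k/\sigma_k=\eta_k$. Its residual satisfies

$$\|(A-\sigma_kI)\eta_k\|\le3\varepsilon_{k+1}\le\tfrac14\varepsilon_k^{1+\theta}\le\|g_k\|^{1+\theta},$$

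so (1) holds. The step lies inside the trust region and $\rho_k=1+O(\varepsilon_k)$, so it is accepted. ∎

For $\theta\ge\frac12$, the choice $\omega=1+\theta$ shows that the classical order cannot be improved for all runs. For $m=2$ and $\frac13\le\theta<\frac12$, the choice $\omega=\frac32$ attains the order $q$ of Theorem 4.2. For every $\theta\in(0,1)$, the example shows that the exceptional sets in Theorem 4.1(a) and (b) can be nonempty when $\pi$ is a point mass.

### 5.2 A multiple extreme eigenvalue

Let $A$ be symmetric with distinct eigenvalues $\alpha_0<\dots<\alpha_m$, where $m\ge1$ and $\alpha_0$ has any multiplicity. Consider $f(x)=x^TAx$ on the unit sphere. The unit eigenvectors for $\alpha_0$ form a Morse–Bott manifold, along which the positive Hessian eigenvalues are $2(\alpha_i-\alpha_0)$. Theorem 4.2 applies with the usual retraction by normalization. By Theorem 4.1(c), for every $\theta\in(0,1)$ and almost every $C^2$ retraction, convergence to these eigenvectors is at least Q-quadratic from almost every starting point.

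## 6 Conclusion

For admissible costs in finite dimension, the exponent $1+\theta$ in the local theory of the Riemannian trust-region method is generically pessimistic. For each $\theta\in(0,1)$, and in the three senses of Theorem 4.1, the original algorithm converges Q-quadratically to PŁ minima, whether or not they are isolated. For all runs, the R-order exceeds $1+\theta$ when $\theta<\frac12$, and no such improvement is possible when $\theta\ge\frac12$.

These results are asymptotic and assume exact arithmetic. They do not reduce the cost of a step, since the quadratic rate comes with $m(v)$ inner iterations. The proof of Theorem 4.1 also uses the finite smoothness of the perturbations. We have not proved its analogue for generic $C^\infty$ costs with a fixed smooth retraction, and we have not determined the exact worst-case order for general $m$ when $\theta<\frac12$.
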